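\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\PR}{\mathbb{P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\newcommand{\deff}{d_{\rm eff}}
\newcommand{\done}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The Cost of Moment Matching in Deep Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep Gaussian process (DGP) $p$ can be summarized by the Gaussian process $q$ with the same covariance, which minimizes $\KL(p\|q)$. We ask how large this minimum is. We answer for zero-mean DGPs with $L$ squared exponential layers, observed with Gaussian noise on a regular grid of $n$ points in $[0,1]^D$. For a fixed architecture with $L\geq2$, the minimum has order $(\log n)^{1+DL/2}$. For $L\geq3$ we find the leading constant, which does not depend on the hidden widths. The layer-by-layer recursion proposed for the effective kernel does much worse: for every fixed $L\geq3$ its divergence is $n^{1-o(1)}$. When identical layers are stacked and $n$ grows exponentially with $L$, we locate the sharp threshold at which the minimum changes from exponentially small to exponentially large, and compute its growth exponent above the threshold. The same analysis shows how much every linear predictor loses, at the observed inputs, against the DGP posterior mean. The proofs represent the exact covariance through a branching process in a random environment.
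\end{abstract}

\section{INTRODUCTION}

Depth is attractive in Bayesian regression because a composition of simple random functions can vary on many scales. Deep Gaussian processes (DGPs) realize this idea \citep{damianou}, but it is hard to say what a given architecture assumes about the data. For a Gaussian process (GP), the kernel answers that question. \citet{lu} therefore proposed to read a DGP $p$ through the GP $q$ with the same second moments, the minimizer of $\KL(p\|q)$ among Gaussians. They computed this \emph{effective kernel} for two layers, extended it to more layers by an approximate recursion, and assessed the Gaussian approximation by comparing fourth moments.

A fourth moment involves at most four inputs. The minimized divergence involves all $n$ of them, and it equals the expected log marginal likelihood lost when $q$ replaces $p$. It is therefore the natural measure of what the effective kernel leaves out. To our knowledge its size has not been determined. We determine its growth for squared exponential (SE) layers and noisy observations on a regular grid in $D$ dimensions.

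Sec.~\ref{sec:overview} writes the divergence as the difference between the information gains of $q$ and $p$. Sec.~\ref{sec:second} gives the exact effective kernel at every depth $L$ and shows that its spectrum decays with stretched exponent $2/L$. Sec.~\ref{sec:info} shows that the DGP itself carries far less information than this spectrum suggests. In Sec.~\ref{sec:fixed} we deduce that, at fixed $L\geq3$, the divergence is asymptotic to an explicit multiple of $(\log n)^{1+DL/2}$ (Theorem~\ref{thm:fixed}), while that of the recursive kernel is nearly linear in $n$ (Theorem~\ref{thm:rec}). Sec.~\ref{sec:deep} stacks identical layers, lets $\log n$ grow in proportion to $L$, and finds the threshold and the exponent of the divergence (Theorem~\ref{thm:deep}). Sec.~\ref{sec:interpretation} gives the consequences for prediction.

\subsection{Related Works}

\citet{pleiss} extended the fourth-moment comparison of \citet{lu}. They proved that general DGPs have sharper peaks and heavier tails than their moment-matched Gaussians. \citet{dunlop} and \citet{tong} studied collapse with depth through the Markov chain of distances between two inputs. \citet{kozdoba} found the sharp collapse threshold for SE layers and proved that, beyond it, the infinite-depth law at finitely many inputs is not Gaussian. These works establish non-Gaussianity without measuring its growth in $n$. We start from the same distance chain.

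\citet{liang} identified the kernels of infinitely wide networks with generating functions of Galton--Watson processes. Our Lemma~\ref{lem:branch} is a finite-width counterpart of their idea, in which the environment becomes random. The survival regimes of such processes and their upper large deviations are known \citep{geiger,boinghoff}. We borrow from that literature the strategy of surviving first and growing afterwards, and prove the estimates we need directly.

Counting eigenvalues by the spectral density is classical \citep{widom}. \citet{karvonen} discuss kernels with stretched-exponential spectra under the name of Gevrey kernels, and \citet{janz} bound their information gain. We show that composing three or more SE layers produces such a spectrum, and we identify its constant.

\citet{giordano} proved a worst-case polynomial gap between GP regression and the minimax rate on a compositional class. \citet{ganguli} give a gap exponential in depth for the neural tangent kernel on sawtooth targets. Our prediction results concern average risk under the DGP prior and give the asymptotics of the best possible linear predictor.

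\section{Model and Divergence Overview}\label{sec:overview}

Let $L\geq2$, $d_0=D$ and $d_L=1$. The layers $g_l:\mathbb R^{d_{l-1}}\to\mathbb R^{d_l}$ are independent. The coordinates of $g_l$ are independent zero-mean GPs with covariance $\sigma_l^2\exp(-|h-h'|^2/2\ell_l^2)$. Put
\[
h^0(x)=x,\qquad h^l=g_l\circ h^{l-1},\qquad f=h^L,\qquad \sigma=\sigma_L,\qquad a_l=\sigma_l^2/\ell_{l+1}^2>0 .
\]
With unit hidden widths this is the model SE[SE[$\cdots$]] of \citet{lu}, whose expressivity parameter is $\chi=a_1\cdots a_{L-1}$.

The inputs $x_1,\dots,x_n$ form the grid $\{1/N,\dots,1\}^D$, so $n=N^D$, and we write $t=\log n$. Let ${\bf f}=(f(x_i))_i$ and ${\bf y}\,|\,{\bf f}\sim\mathcal N({\bf f},\tau^2I)$, with $\tau>0$ fixed. The law of $\bf y$ is $p$. For a positive semidefinite matrix $B$, define
\[
q_B=\mathcal N(0,\tau^2I+B),\qquad G(B)=\tfrac12\log\det(I+B/\tau^2),\qquad \deff(B)=\tr[B(\tau^2I+B)^{-1}].
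\]
Let $K=\EX[{\bf ff}^t]$ and $q=q_K$. Every nondegenerate Gaussian $q'$ satisfies $\KL(p\|q')=\KL(p\|q)+\KL(q\|q')$, because $\log(q/q')$ is quadratic. The object of this paper is
\[
\Delta=\KL(p\|q)=\min_{q'\ \rm Gaussian}\KL(p\|q').
\]

Let $\mathcal I$ be the mutual information between $\bf f$ and $\bf y$ in the DGP. The entropy of $\bf y$ is $\mathcal I+\frac n2\log(2\pi e\tau^2)$. Subtracting it from the Gaussian cross-entropy gives the standard identities
\begin{equation}\label{eq:kl}
\KL(p\|q_B)=G(B)-\mathcal I+\tfrac12\tr[(\tau^2I+B)^{-1}(K-B)],\qquad \Delta=G(K)-\mathcal I .
\end{equation}

We use a few matrix facts. Both $G$ and $\deff$ increase in the positive semidefinite order, $\deff\leq2G$, and $G(B+B')\leq G(B)+\tr B'/2\tau^2$. Write $\mu_1(B)\geq\mu_2(B)\geq\cdots$ for the eigenvalues. If $P$ is an orthogonal projection of rank at most $J$, then
\begin{equation}\label{eq:fan}
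\sum_{j>J}\mu_j(B)\leq\tr[(I-P)B].
\end{equation}
Positive constants $c,C$ may change from line to line and never depend on $n$.

\section{Second Moment at Any Depth}\label{sec:second}

\subsection{Exact and Recursive Kernels}

Let $m=L-1$, and let $Q_1,\dots,Q_m$ be independent, with $Q_l$ chi-squared on $d_l$ degrees of freedom. Put $A_j=a_{L-j}Q_{L-j}$. Given the $A_j$, define a branching process by
\begin{equation}\label{eq:Z}
Z_0=1,\qquad Z_j\,|\,Z_{j-1}\sim{\rm Poisson}(A_jZ_{j-1}),\qquad Z=Z_m .
\end{equation}
Its generations run from the output layer towards the input.

\begin{lemma}\label{lem:branch}
The effective kernel is
\[
k_{\rm eff}(x,x')=\EX[f(x)f(x')]=\sigma^2\EX\exp\left(-\frac{Z|x-x'|^2}{2\ell_1^2}\right).
\]
\end{lemma}

To prove this, let $c_l=\exp(-|h^{l-1}(x)-h^{l-1}(x')|^2/2\ell_l^2)$, so that $k_{\rm eff}=\sigma^2\EX c_L$. Given the earlier layers, $h^l(x)-h^l(x')$ is a centered Gaussian vector with covariance $2\sigma_l^2(1-c_l)I$. The chain can thus be realized as $c_{l+1}=\exp[a_lQ_l(c_l-1)]$. Hence $c_L=\phi_1\circ\cdots\circ\phi_m(c_1)$ with $\phi_j(s)=e^{A_j(s-1)}$. This composition is the generating function of $Z$ given the $A_j$. \done

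The recursion of \citet{lu} replaces the lower layers by a GP at every step. This replaces each $\phi_j$ by its mean, and gives
\begin{equation}\label{eq:rec}
k_{\rm rec}=\sigma^2\,\bar\phi_1\circ\cdots\circ\bar\phi_m(c_1),\qquad \bar\phi_j(s)=[1+2a_{L-j}(1-s)]^{-d_{L-j}/2}.
\end{equation}
Each $\bar\phi_j$ generates a negative binomial law. So $k_{\rm rec}$ has the form in Lemma~\ref{lem:branch}, with $Z$ replaced by generation $m$ of a process with these offspring laws, which we call $Z'$. In $Z$ a whole generation shares one fertility $A_j$, whereas in $Z'$ each individual draws its own. The two agree when $L=2$.

\subsection{Spectrum of the Exact Kernel}

Let $W=\sqrt Z\,\xi/\ell_1$, with $\xi\sim\mathcal N(0,I_D)$ independent of $Z$. Write $e_\omega=(e^{i\omega\cdot x_j})_{j\leq n}$. By Lemma~\ref{lem:branch}, $K=\sigma^2\EX[e_We_W^*]$. For an event $\mathcal A$ determined by $Z$ and $|W|$, put $K_{\mathcal A}=\sigma^2\EX[e_We_W^*1_{\mathcal A}]$. The law of $W$ consists of an atom at zero and the bounded, radially decreasing density
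\begin{equation}\label{eq:S}
S(\omega)=\sum_{z\geq1}\PR(Z=z)\left(\frac{\ell_1^2}{2\pi z}\right)^{D/2}e^{-\ell_1^2|\omega|^2/2z}.
\end{equation}
Define
\begin{equation}\label{eq:kappa}
\tilde\chi=\frac{a_1\cdots a_{L-2}}{2\log(1+1/(2a_{L-1}))},\qquad \kappa^2=\frac{\tilde\chi}{\ell_1^2}\left(\frac2L\right)^L .
\end{equation}
Thus $\tilde\chi$ is $\chi$ with its last factor increased by less than $1/4$.

\begin{lemma}\label{lem:spectrum}
For a fixed architecture, as $r\to\infty$ and $|\omega|\to\infty$,
\[
-\log\PR(|W|>r)\sim(r/\kappa)^{2/L},\qquad-\log S(\omega)\sim(|\omega|/\kappa)^{2/L}.
\]
\end{lemma}

For the proof, say that $Y\geq0$ has type $(j,b)$ if $-\log\PR(Y>y)\sim\frac j2(y/b)^{1/j}$. A chi-squared variable multiplied by $a$ has type $(1,a)$, whatever its degrees of freedom. We need two rules.

First, if $Y$ and $A$ are independent, of types $(j,b)$ and $(1,a)$, then $AY$ has type $(j+1,ab)$. Indeed, put $U=(Y/b)^{1/j}$, $V=A/a$ and $v=(y/ab)^{1/(j+1)}$. The inequality of arithmetic and geometric means gives
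\[
\PR(U>v)\PR(V>v)\leq\PR(AY>y)\leq\PR(jU+V>(j+1)v).
\]
The left side is $e^{-(j+1)v/2+o(v)}$. The right side is at most of this form, because $\EX e^{\lambda(jU+V)}<\infty$ for every $\lambda<1/2$.

Second, if $Y$ has type $(j,b)$ with $j\geq2$, so does ${\rm Poisson}(Y)$. For $0<\varepsilon<1$ and large $y$, Poisson concentration gives
\[
\tfrac12\PR(Y>(1+\varepsilon)y)\leq\PR({\rm Poisson}(Y)>y)\leq\PR(Y>(1-\varepsilon)y)+e^{-c_\varepsilon y},
\]
and the last term is negligible when $j\geq2$.

The variable $Z_1$ is negative binomial, with $\PR(Z_1=z)=(1+1/(2a_{L-1}))^{-z+o(z)}$. Its type is therefore $(1,[2\log(1+1/(2a_{L-1}))]^{-1})$. By the two rules, $Z$ has type $(L-1,\tilde\chi)$ and $|W|^2$ has type $(L,\tilde\chi/\ell_1^2)$. This is the first claim. For $|\omega|=r\geq2$, radial monotonicity gives
\[
cr^{-D}\PR(r<|W|\leq2r)\leq S(\omega)\leq C\PR(|W|>r-1).
\]
Since $\PR(|W|>2r)=o(\PR(|W|>r))$, the second claim follows. \done

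\begin{remark}
For $L\geq3$, the variable $|W|$ has all moments but no exponential moment. Hence $k_{\rm eff}$ is infinitely differentiable but not analytic on the diagonal. Yet, as we see next, almost every sample of the DGP is an entire function.
\end{remark}

\section{Information Gain of DGP}\label{sec:info}

\subsection{Polynomial Approximation}

We use Bernstein's bound on Chebyshev coefficients \citep[Theorem 8.1]{trefethen}, applied in each variable. Suppose an entire function is bounded by $M$ on the product of $D$ ellipses with foci $0,1$ and Bernstein parameter $\rho>1$. Then its coefficient of multi-index $\alpha$ is at most $2^DM\rho^{-|\alpha|_1}$ in modulus. Truncation to degree less than $k$ in each variable has uniform error on $[0,1]^D$ at most
\begin{equation}\label{eq:bern}
D2^DM(1-1/\rho)^{-D}\rho^{-k}.
\end{equation}
For $\rho=1+r$ with $r\leq1$, each ellipse lies within distance $r$ of $[0,1]$, and the bound is at most $CMr^{-D}e^{-rk/2}$. Let $P_k$ be the orthogonal projection onto the vectors of values of these polynomials at the inputs. Its rank is at most $k^D$, and $P_N=I$.

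\begin{lemma}\label{lem:analytic}
Let $B=\int e_\omega e_\omega^*\,d\nu(\omega)$, where $\nu$ is a symmetric measure with $\int e^{2r|\omega|_1}d\nu\leq M$ and $0<r\leq1$. There is an integer $J\leq Cr^{-D}\log^D(n/r)$ with $\sum_{j>J}\mu_j(B)\leq\tau^2$. Moreover, $G(B)\leq Cr^{-D}\log^{D+1}(n/r)$. Here $C$ depends only on $D,M,\tau$.
\end{lemma}

Indeed, Eq.~\eqref{eq:bern} gives $|(I-P_k)e_\omega|^2\leq Cnr^{-2D}e^{2r|\omega|_1-rk}$. Integrate, take $k=\lceil Cr^{-1}\log(n/r)\rceil$, and apply Eq.~\eqref{eq:fan} with $J=k^D$. It follows that $2G(B)\leq J\log(1+nM/\tau^2)+1$. \done

\subsection{Bounds for the Composition}

We say that a family of DGPs indexed by $L$ has \emph{identical layers} if $d_l=d$ and $a_l=a$ for $1\leq l<L$, with $D,d,a,\ell_1,\sigma,\tau$ independent of $L$. Rescaling the hidden units, we may then take $\sigma_l^2=a$ and $\ell_{l+1}=1$ for $1\leq l<L$. For such a family our constants do not depend on $L$. In all cases let $w=\max_{0\leq l\leq L}d_l$.

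\begin{lemma}\label{lem:info}
(a) Fix the architecture, and let $k_n$ be the least $k\geq1$ with $|(I-P_k){\bf f}|^2\leq1$. Then $\EX k_n^D=o(t^D)$ and $\mathcal I=o(t^{D+1})$.

(b) For identical layers, $\mathcal I\leq C(L+t)^{3w+4}$.
\end{lemma}

Both parts use the mixture bound, familiar from \citet{yang}: for every distribution $\bar q$ on $\mathbb R^n$,
\begin{equation}\label{eq:mix}
\mathcal I\leq\mathcal I+\KL(p\|\bar q)=\EX\KL(\mathcal N({\bf f},\tau^2I)\|\bar q).
\end{equation}

A coordinate of $g_l$ can be written as $\sigma_le^{-h\cdot h/2\ell_l^2}\sum_\alpha\xi_\alpha(h/\ell_l)^\alpha/\sqrt{\alpha!}$, with independent standard normal $\xi_\alpha$. It is almost surely entire, and the law of the extension is invariant under real translations. By Fernique's theorem, its supremum on a compact complex set has a Gaussian tail. For $R\geq1$, let $\mathcal G_R$ be the event that every coordinate of every layer is bounded by $R$ on
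\[
T_R=\{\zeta:\ |{\rm Re}\,\zeta|_\infty\leq R+2,\ |{\rm Im}\,\zeta|_\infty\leq2\}.
\]
Covering $T_R$ by $O(R^w)$ real translates of a fixed compact set gives $\PR(\mathcal G_R^c)\leq CLe^{-cR^2}$. On $\mathcal G_R$, every $h^l(x)$ with $x\in[0,1]^D$ lies in $[-R,R]^{d_l}$. By Cauchy's estimate, every layer is then $wR$-Lipschitz in the supremum norm on $\{|{\rm Re}\,\zeta|_\infty\leq R+1,\ |{\rm Im}\,\zeta|_\infty\leq1\}$.

For (a), let $R_0$ be the least positive integer $R$ for which $\mathcal G_R$ holds. It has all moments. If $x\in[0,1]^D$ and $|\zeta-x|_\infty\leq(wR_0)^{-L}$, induction gives $|h^l(\zeta)-h^l(x)|_\infty\leq(wR_0)^{l-L}$, and so $|f(\zeta)|\leq R_0$. Eq.~\eqref{eq:bern} now yields $k_n\leq CR_0^{L+1}t$. Since $f$ is entire, Eq.~\eqref{eq:bern} also applies with every $\rho>1$, which shows that $k_n/t\to0$ almost surely. Dominated convergence gives $\EX k_n^D=o(t^D)$.

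Next take $\bar q=\sum_{k\geq1}2^{-k}\mathcal N(0,\tau^2(I+nP_k))$. Keeping only the component $k=k_n$, we get
\[
\KL(\mathcal N({\bf f},\tau^2I)\|\bar q)\leq k_n\log2+\frac{k_n^D}2\log(1+n)+\frac{|{\bf f}|^2/n+1}{2\tau^2}.
\]
The expectation is $o(t^{D+1})$, because $\EX|{\bf f}|^2=n\sigma^2$.

For (b), take $R=L+t$ and $\varepsilon=[nL(wR)^L]^{-1}$, so that $\log(R/\varepsilon)\leq CR^2$. For each layer consider the entire maps whose coordinates are bounded by $R$ on $T_R$, with the uniform metric on $[-R,R]^{d_{l-1}}$. Rescale this cube to the unit cube and apply Eq.~\eqref{eq:bern} in dimension $d_{l-1}$ with $r=1/R$. Truncating at degree $CR\log(R/\varepsilon)$ and rounding the coefficients gives an $\varepsilon/2$-cover of log-cardinality at most $C[R\log(R/\varepsilon)]^{w+1}$. Hence there is an $\varepsilon$-net of no larger size inside the class.

Let $\mathcal F$ consist of the zero function and all compositions of net elements, one for each layer. Then $\log|\mathcal F|\leq CR^{3w+4}$. On $\mathcal G_R$, some element of $\mathcal F$ is within $L(wR)^L\varepsilon=1/n$ of $f$ on $[0,1]^D$. Off $\mathcal G_R$ we use the zero function. Since $f(x)\sim\mathcal N(0,\sigma^2)$, Cauchy--Schwarz gives $\EX[|{\bf f}|^21_{\mathcal G_R^c}]\leq\sqrt3\,n\sigma^2\PR(\mathcal G_R^c)^{1/2}\leq C$. Taking for $\bar q$ the uniform mixture of $\mathcal N(\hat{\bf f},\tau^2I)$ over $\hat f\in\mathcal F$, Eq.~\eqref{eq:mix} gives $\mathcal I\leq\log|\mathcal F|+C$. \done

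\section{Divergence at Fixed Depth}\label{sec:fixed}

In this section the architecture is fixed and $n\to\infty$. Put
\[
\gamma=\frac{DL}2,\qquad C_*=\frac1{\Gamma(1+D/2)}\left[\frac{\tilde\chi}{4\pi\ell_1^2}\left(\frac2L\right)^L\right]^{D/2}.
\]
With these definitions, the ball $\{(|\omega|/\kappa)^{2/L}\leq u\}$ has volume $(2\pi)^DC_*u^\gamma$.

\subsection{The Exact Kernel}

\begin{lemma}\label{lem:weyl}
Let $F(u)=\log\det(I+e^uK/n)$. As $u\to\infty$, uniformly over grids with $u\leq2t$,
\[
F(u)\geq(1-o(1))\frac{C_*u^{\gamma+1}}{\gamma+1}.
\]
If $L\geq3$, then $F(u)\sim C_*u^{\gamma+1}/(\gamma+1)$ in the same sense.
\end{lemma}

For the lower bound, let $H=[-\pi N,\pi N]^D$. On the grid, $(2\pi N)^{-D}\int_He_\omega e_\omega^*\,d\omega=I$. Therefore
\[
I+e^uK/n\succeq(2\pi N)^{-D}\int_H\varphi(\omega)\,e_\omega e_\omega^*\,d\omega,\qquad\varphi=1+(2\pi)^D\sigma^2e^uS.
\]
For each unit eigenvector $v$ of the right side, $(2\pi N)^{-D}|v^*e_\omega|^2$ is a probability density on $H$, and the eigenvalue is the mean of $\varphi$ under it. Apply Jensen's inequality and sum over an orthonormal eigenbasis, using $\sum_v|v^*e_\omega|^2=n$. This gives $F(u)\geq(2\pi)^{-D}\int_H\log\varphi$. By Lemma~\ref{lem:spectrum}, for every $\varepsilon>0$,
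\[
\log\varphi(\omega)\geq\big[u-C_\varepsilon-(1+\varepsilon)(|\omega|/\kappa)^{2/L}\big]_+ .
\]
For large $u$ the right side vanishes outside $H$, since $N\geq e^{u/2D}$. Integrating over its level sets gives $F(u)\geq(1+\varepsilon)^{-\gamma}C_*(u-C_\varepsilon)^{\gamma+1}/(\gamma+1)$, as required.

For the upper bound, let $L\geq3$, and fix $2/L<\alpha<1$ and $0<\varepsilon<1$. There is a cutoff $\eta$, equal to one on $[0,1]^D$ and supported inside a cube of side $1+\varepsilon$, whose Fourier transform satisfies $|\hat\eta(\omega)|\leq Ce^{-|\omega|^\alpha}$. Any Gevrey cutoff of order strictly between $1$ and $1/\alpha$ will do \citep{rodino}. Expanding $\eta(x)e^{i\omega\cdot x}$ in a Fourier series on the larger cube gives
\[
e_\omega=(1+\varepsilon)^{-D}\sum_{\lambda}\hat\eta(\lambda-\omega)\,e_\lambda,\qquad\lambda\in\tfrac{2\pi}{1+\varepsilon}\mathbb Z^D.
\]
The number of lattice points with $|\lambda|\leq\Omega$ is $J(\Omega)\sim(1+\varepsilon)^DC_*(\Omega/\kappa)^D$. The sum of $|\hat\eta(\lambda-\omega)|$ over the other lattice points is bounded uniformly in $\omega$. It is at most $Ce^{-(\varepsilon\Omega)^\alpha/2}$ when $|\omega|\leq(1-\varepsilon)\Omega$. Projecting onto the span of $\{e_\lambda:|\lambda|\leq\Omega\}$ in Eq.~\eqref{eq:fan}, we obtain
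\[
\frac1n\sum_{j>J(\Omega)}\mu_j(K)\leq C\PR(|W|>(1-\varepsilon)\Omega)+Ce^{-(\varepsilon\Omega)^\alpha}.
\]
The first term dominates for large $\Omega$, by Lemma~\ref{lem:spectrum}. Since $\varepsilon$ is arbitrary, for every $0<\delta<1$ we have $\mu_j(K)/n\leq C_\delta\exp[-(1-\delta)(j/C_*)^{1/\gamma}]$ for all $j$ and $n$. Consequently
\[
F(u)\leq\int_0^\infty\log\left(1+C_\delta e^{u-(1-\delta)(s/C_*)^{1/\gamma}}\right)ds\sim(1-\delta)^{-\gamma}\frac{C_*u^{\gamma+1}}{\gamma+1}.
\]
Letting $\delta\to0$ completes the proof. \done

\begin{theorem}\label{thm:fixed}
In the model of Sec.~\ref{sec:overview}, with any fixed widths and hyperparameters and any fixed $L\geq3$,
\[
\Delta\sim\frac{C_*}{DL+2}\,(\log n)^{1+DL/2}.
\]
For $L=2$, we have $c(\log n)^{1+D}\leq\Delta\leq C(\log n)^{1+D}$ for large $n$. In both cases $\Delta/G(K)\to1$.
\end{theorem}

The proof combines Eq.~\eqref{eq:kl} with $G(K)=\frac12F(t-\log\tau^2)$. Lemma~\ref{lem:weyl} gives the asymptotics of $G(K)$ for $L\geq3$ and its lower bound for $L=2$. When $L=2$, the variable $|W|$ has an exponential moment by Lemma~\ref{lem:spectrum}, so Lemma~\ref{lem:analytic} gives the upper bound. In all cases $\mathcal I=o(t^{D+1})=o(G(K))$ by Lemma~\ref{lem:info}(a). \done

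For example, SE[SE[SE]] on the unit interval has $\Delta\sim(2/3)^{3/2}\sqrt{\tilde\chi}\,(\log n)^{5/2}/(5\pi\ell_1)$.

\begin{remark}
The upper bound in Lemma~\ref{lem:weyl} holds for arbitrary inputs in $[0,1]^D$, and $\Delta\leq G(K)$ always. For $L\geq3$ the grid therefore maximizes $\Delta$, asymptotically, among all designs of the same size.
\end{remark}

\subsection{The Recursive Kernel}

\begin{theorem}\label{thm:rec}
In the model of Sec.~\ref{sec:overview}, fix an architecture with $L\geq3$, and let $K'$ be the Gram matrix of the recursive kernel in Eq.~\eqref{eq:rec}. For large $n$,
\[
n\,e^{-C(\log n)^{2/L}}\leq\KL(p\|q_{K'})\leq n\,e^{-c(\log n)^{2/L}}.
\]
The lower bound also holds for every fixed stationary kernel whose spectral measure has an exponential moment.
\end{theorem}

To begin the proof, note that each $\bar\phi_j$ is finite and continuous near $1$ and fixes $1$. Hence $\EX s^{Z'}<\infty$ for some $s>1$. The frequency $W'=\sqrt{Z'}\xi/\ell_1$ then satisfies $\EX e^{2r|W'|_1}\leq2^D\EX e^{2Dr^2Z'/\ell_1^2}<\infty$ for small $r$. This is the only property of $K'$ used in the lower bound.

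By Lemma~\ref{lem:analytic}, $\deff(K')\leq2G(K')=O(t^{D+1})$, and at most $J=O(t^D)$ eigenvalues of $K'$ exceed $\tau^2$. Eq.~\eqref{eq:kl} and Lemma~\ref{lem:info}(a) give
\[
\KL(p\|q_{K'})=\tfrac12T+O(t^{D+1}),\qquad T=\tr[(\tau^2I+K')^{-1}K].
\]
Since $t^{2/L}=o(t)$, it suffices to prove both bounds for $T$.

Let $P$ project onto the eigenvectors of $K'$ with eigenvalue above $\tau^2$. Then $(\tau^2I+K')^{-1}\succeq(I-P)/2\tau^2$, and Eq.~\eqref{eq:fan} gives $\sum_{j>J}\mu_j(K)\leq2\tau^2T$. Since $\mu_j(K)\leq n\sigma^2$, it follows that
\[
F(u)\leq J\log(1+\sigma^2e^u)+2\tau^2Te^u/n .
\]
Take $u=bt^{2/L}$, so that $u^{\gamma+1}=b^\gamma t^Du$. If the constant $b$ is large enough, Lemma~\ref{lem:weyl} shows that $F(u)$ eventually exceeds the first term on the right by at least one. Thus $T\geq ne^{-u}/2\tau^2$.

For the upper bound, consider the event that the process defining $Z'$ has one individual in each generation before the last, and $z$ in the last. It shows that $\PR(Z'=z)\geq ce^{-Cz}$ for all $z\geq0$. Keeping the term $z=\lceil|\omega|\rceil+1$ in the analogue of Eq.~\eqref{eq:S}, we see that the density of $W'$ is at least $ce^{-C|\omega|}$. Also $W'$ has an atom at zero, and $S$ is bounded. So for a small constant $b'>0$, the law of $W$ on $\{|\omega|\leq b't\}$ is at most $C\sqrt n$ times that of $W'$. Hence $K_{\{|W|\leq b't\}}\preceq C\sqrt n\,K'$, and
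\[
T\leq C\sqrt n\,\deff(K')+n\sigma^2\tau^{-2}\PR(|W|>b't)\leq ne^{-ct^{2/L}}
\]
for large $n$, by Lemma~\ref{lem:spectrum}. \done

\section{Divergence at Large Depth}\label{sec:deep}

We now take identical layers, of width $d$ and ratio $a$. The $A_j$ are then independent and identically distributed, and we continue Eq.~\eqref{eq:Z} for all $j$. For $\theta\geq0$ let
\[
\Lambda(\theta)=\log\EX A_1^\theta=\theta\log(2a)+\log\frac{\Gamma(d/2+\theta)}{\Gamma(d/2)}.
\]
This function is strictly convex, $\Lambda(0)=0$, and $\Lambda(\theta)/\theta\to\infty$. Define
\[
\beta_c=-\min_{0\leq\theta\leq1}\Lambda(\theta),\qquad\theta_0=\max\{\theta\geq0:\Lambda(\theta)=-\beta_c\}.
\]
Then $\Lambda$ increases on $[\theta_0,\infty)$. For $\beta>\beta_c$, the minimum
\begin{equation}\label{eq:E}
\mathcal E(\beta)=\min_{\theta\geq\theta_0}\frac{\beta+\Lambda(\theta)}{1+2\theta/D}
\end{equation}
is therefore attained and positive.

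\begin{theorem}\label{thm:deep}
In the model of Sec.~\ref{sec:overview} with identical layers, let $L\to\infty$ and $(\log n)/L\to\beta\in(0,\infty)$.
\begin{itemize}
\item[(i)] If $\beta<\beta_c$, then $\Delta\leq e^{-(\beta_c-\beta-o(1))L}$.
\item[(ii)] If $\beta>\beta_c$, then $\Delta$ and $\deff(K)$ are both $e^{(\mathcal E(\beta)+o(1))L}$.
\item[(iii)] If $\beta<D\Lambda'(0)/2$, then $\Delta$ and $\deff(K)$ both lie between $cn$ and $Cn$ for large $L$.
\end{itemize}
\end{theorem}

\subsection{Two Lemmas}

The first lemma turns a large population into many large eigenvalues.

\begin{lemma}\label{lem:dim}
For $z\geq1$, $\deff(K)\geq c\min\{n\PR(Z\geq z),\,z^{D/2}\}$.
\end{lemma}

To see this, put $B=K_{\{Z\geq z\}}/\tau^2$ and $\pi_z=\PR(Z\geq z)$. Then $\tr B=n\pi_z\sigma^2/\tau^2$ and $0\leq B_{ij}\leq C\pi_ze^{-z|x_i-x_j|^2/2\ell_1^2}$. Summing over the grid gives $\tr B^2\leq Cn\pi_z^2(1+nz^{-D/2})$. By monotonicity and Cauchy--Schwarz,
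\[
\deff(K)\geq\sum_j\frac{\mu_j(B)}{1+\mu_j(B)}\geq\frac{(\tr B)^2}{\tr B+\tr B^2}\geq c\min\{n\pi_z,z^{D/2}\}.
\]
This is the claim. \done

The second lemma collects the branching estimates.

\begin{lemma}\label{lem:ld}
The following hold as $j\to\infty$.
\begin{itemize}
\item[(a)] If $\theta\geq\theta_0$, then $\PR(Z_j>z)\leq z^{-\theta}e^{j\Lambda(\theta)+o(j)}$, uniformly in $z>0$.
\item[(b)] If $\theta\geq0$, $v=\Lambda'(\theta)$ and $\varepsilon>0$, then
\[
\PR\big(Z_j\geq\tfrac12e^{(v-\varepsilon)j}\big)\geq\exp\big\{j[\Lambda(\theta)-\theta v+\min(v,0)-(1+\theta)\varepsilon]-o(j)\big\}.
\]
\item[(c)] $e^{-\beta_cj-o(j)}\leq\PR(Z_j>0)\leq e^{-\beta_cj}$.
\end{itemize}
\end{lemma}

For the proof, let $\Pi_j=A_1\cdots A_j$ and $\Pi_0=1$. Induction in Eq.~\eqref{eq:Z} gives $\EX[Z_j|A]=\Pi_j$ and $\EX[Z_j^2|A]=\Pi_j^2\sum_{i=0}^j\Pi_i^{-1}$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:pz}
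\PR(Z_j\geq\Pi_j/2\,|\,A)\geq\Big(4\sum_{i=0}^j\Pi_i^{-1}\Big)^{-1}.
\end{equation}

Part (a) is trivial for $\theta=0$. Otherwise, by Markov's inequality, it suffices to show $\EX Z_j^\theta\leq e^{j\Lambda(\theta)+o(j)}$. For $\theta\leq1$ this is Jensen's inequality given $A$.

For $\theta>1$, we first check that $\Lambda(1)\leq\Lambda(\theta)$. If $\theta_0\leq1$, this is monotonicity on $[\theta_0,\infty)$. If $\theta_0>1$, strict convexity forces the minimum of $\Lambda$ on $[0,1]$ to lie at $1$, so $\Lambda(1)=\Lambda(\theta_0)\leq\Lambda(\theta)$. Next, a Poisson variable $Y$ of mean $\lambda$ satisfies $\EX Y^\theta\leq(1+\varepsilon)\lambda^\theta+C_\varepsilon\lambda$. This holds because $\EX Y^\theta/\lambda^\theta\to1$ as $\lambda\to\infty$, while $\EX Y^\theta/\lambda$ is bounded on bounded intervals. Hence
\[
\EX Z_j^\theta\leq(1+\varepsilon)e^{\Lambda(\theta)}\EX Z_{j-1}^\theta+C_\varepsilon e^{j\Lambda(1)}.
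\]
Iteration gives $\EX Z_j^\theta\leq(1+C_\varepsilon j)(1+\varepsilon)^je^{j\Lambda(\theta)}$ for every $\varepsilon>0$, which proves (a).

For (b), tilt the law of each $A_i$ by $A_i^\theta e^{-\Lambda(\theta)}$. Then $\log A_i$ has mean $v$ and finite variance. By Kolmogorov's inequality, the event $\{|\log\Pi_i-vi|\leq\varepsilon j\text{ for all }i\leq j\}$ has tilted probability tending to one. Its original probability is thus at least $(1-o(1))e^{j[\Lambda(\theta)-\theta(v+\varepsilon)]}$. On this event $\sum_{i\leq j}\Pi_i^{-1}\leq(j+1)e^{j[\varepsilon-\min(v,0)]}$, and Eq.~\eqref{eq:pz} gives the claim.

For (c), let $\theta$ minimize $\Lambda$ on $[0,1]$. Then $\PR(Z_j>0)\leq\EX\min(1,\Pi_j)\leq\EX\Pi_j^\theta=e^{-\beta_cj}$. The first-order condition at $\theta$ gives $\theta v=\min(v,0)$, so (b) supplies the lower bound. \done

\subsection{Proof of Theorem~\ref{thm:deep}}

For (i), compare $p$ with the law $q_0$ of $f(x_1){\bf 1}$ plus the observation noise. This law is Gaussian. By the minimality of $\Delta$, joint convexity of $\KL$, and Lemma~\ref{lem:branch},
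\[
\Delta\leq\KL(p\|q_0)\leq\frac{\EX|{\bf f}-f(x_1){\bf 1}|^2}{2\tau^2}\leq\frac{n\sigma^2}{\tau^2}\PR(Z>0).
\]
Lemma~\ref{lem:ld}(c) finishes this case.

For (ii), let $\theta$ attain the minimum in Eq.~\eqref{eq:E}. Write $\mathcal E=\mathcal E(\beta)$ and $s=2\mathcal E/D$, so that
\begin{equation}\label{eq:balance}
\beta+\Lambda(\theta)-\theta s=\mathcal E .
\end{equation}
Take $z=e^{sm}$ and $r=z^{-1/2}$. Since $\EX[e^{2r|W|_1}1_{\{Z\leq z\}}]\leq\EX e^{2|\xi|_1/\ell_1}$, Lemma~\ref{lem:analytic} applies to $K_{\{Z\leq z\}}$ with a constant independent of $L$. With Lemma~\ref{lem:ld}(a) and Eq.~\eqref{eq:balance}, this gives
\[
G(K)\leq Cz^{D/2}\log^{D+1}(nz)+\frac{n\sigma^2}{2\tau^2}\PR(Z>z)\leq e^{(\mathcal E+o(1))L}.
\]

For the reverse bound, put $v=\Lambda'(\theta)$. The derivative at $\theta$ of the ratio in Eq.~\eqref{eq:E} has the sign of $v-s$. Hence $v\geq s>0$, and $v=s$ unless $\theta=\theta_0$. Let $j=\lfloor sm/v\rfloor$ and $z'=\frac12e^{(v-\varepsilon)j}$, with $0<\varepsilon<v$. The population can first survive for $m-j$ generations and then grow from one individual, so
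\[
\PR(Z\geq z')\geq\PR(Z_{m-j}>0)\,\PR(Z_j\geq z').
\]
If $v=s$, then $j=m$. If $v>s$, then $\Lambda(\theta)=-\beta_c$. In either case, parts (b) and (c) of Lemma~\ref{lem:ld} give
\[
\PR(Z\geq z')\geq\exp\{m[\Lambda(\theta)-\theta s-O(\varepsilon)-o(1)]\}.
\]
By Eq.~\eqref{eq:balance}, both $n\PR(Z\geq z')$ and $(z')^{D/2}$ are at least $e^{(\mathcal E-O(\varepsilon)-o(1))L}$. Lemma~\ref{lem:dim} and $\deff\leq2G$ now show that $\deff(K)$ and $G(K)$ both have exponent $\mathcal E$. By Lemma~\ref{lem:info}(b), $\mathcal I$ is bounded by a polynomial in $L$. So $\Delta=G(K)-\mathcal I$ has the same exponent.

For (iii), we have $\EX\log A_1=\Lambda'(0)>2\beta/D$. By the law of large numbers, almost surely $\sum_{i\geq0}\Pi_i^{-1}<\infty$ and $\Pi_m\geq2N^2$ for all large $L$. Eq.~\eqref{eq:pz} and Fatou's lemma give $\liminf\PR(Z\geq N^2)>0$. By Lemma~\ref{lem:dim}, $cn\leq\deff(K)\leq2G(K)\leq n\sigma^2/\tau^2$. Again $\mathcal I$ is negligible. \done

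\section{Interpretation of the Divergence}\label{sec:interpretation}

\subsection{Critical Sample Size and Expressivity}

Theorem~\ref{thm:deep} identifies $e^{\beta_cL}$, on the exponential scale, as the number of observations up to which moment matching is accurate in divergence. Below it, the proof shows that a random constant is an accurate model as well. The value of $\beta_c$ has three regimes, listed in Table~\ref{tab}. With $\psi$ the digamma function, they are separated by
\[
a_-=\tfrac12e^{-\psi(d/2+1)},\qquad a_+=\tfrac12e^{-\psi(d/2)},
\]
the values of $a$ at which $\Lambda'(1)$ and $\Lambda'(0)$ vanish. The point $a_+$ is the collapse threshold of \citet{kozdoba}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Ratio & Range for $d=1$ & Threshold $\beta_c$\\
\midrule
$a\leq a_-$ & $a\leq0.48\ldots$ & $-\log(ad)$\\
$a_-<a<a_+$ & $0.48\ldots<a<3.56\ldots$ & $-\Lambda(\theta)$, where $\psi(d/2+\theta)=-\log(2a)$\\
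$a\geq a_+$ & $a\geq3.56\ldots$ & $0$\\
\bottomrule
\end{tabular}
\caption{\label{tab}The threshold of Theorem~\ref{thm:deep} for identical SE layers of width $d$.}
\end{table}

At unit width, the critical sample size in the first regime is $1/\chi$ up to subexponential factors. This gives the expressivity parameter a direct statistical meaning. The value $\chi=1$, where the recursive kernel changes phase, lies inside the second regime and has $\beta_c\approx0.23$.

\subsection{Linear vs.~Deep Prediction}

Measure an estimator $\hat{\bf f}({\bf y})$ by its risk $n^{-1}\EX|\hat{\bf f}-{\bf f}|^2$ at the observed inputs, with data drawn from the DGP. Let $\mathcal R_p$ be the risk of the DGP posterior mean, and let $\mathcal R_q$ be that of $K(\tau^2I+K)^{-1}{\bf y}$. The latter is the best affine estimator, and $n\mathcal R_q=\tau^2\deff(K)$. So $\mathcal R_q$ is a lower bound for GP regression with any kernel chosen independently of $\bf f$ and $\bf y$.

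\begin{corollary}
(a) For a fixed architecture, $n\mathcal R_p=o((\log n)^D)$. In contrast, $n\mathcal R_q\geq c(\log n)^D$ for $L=2$ and large $n$, and $n\mathcal R_q\sim\tau^2C_*(\log n)^{DL/2}$ for $L\geq3$.

(b) In the setting of Theorem~\ref{thm:deep}, $n\mathcal R_p\leq CL^{3w+4}$. In case (ii), $n\mathcal R_q=e^{(\mathcal E(\beta)+o(1))L}$. In case (iii), $\mathcal R_q$ stays bounded away from zero while $\mathcal R_p$ is exponentially small in $L$.
\end{corollary}

For (a) we use the oracle inequality of \citet{leung}. Given finitely many orthogonal projections $P_k$ and positive weights $\pi_k$ of sum at most one, it provides an estimator whose expected squared error, for each fixed $\bf f$, is at most
\[
\min_k\big\{|(I-P_k){\bf f}|^2+\tau^2\,{\rm rank}\,P_k+4\tau^2\log(1/\pi_k)\big\}.
\]
Take $\pi_k=2^{-k}$ for $k\leq N$. The posterior mean is optimal, so $n\mathcal R_p\leq1+C\EX k_n^D=o(t^D)$ by Lemma~\ref{lem:info}(a).

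Next, $\deff(K)=F'(u)$ at $u=t-\log\tau^2$, and $F$ is convex. For $L=2$, use $F'(u)\geq(F(u)-F(0))/u$, with $F(0)\leq\sigma^2$ and Lemma~\ref{lem:weyl}. For $L\geq3$, bound $F'(u)$ by the difference quotients on $[(1-\delta)u,u]$ and $[u,(1+\delta)u]$. Lemma~\ref{lem:weyl} and $\delta\to0$ give $F'(u)\sim C_*u^\gamma$.

For (b), the identity of \citet{guo} states that the derivative of $\mathcal I$ with respect to $\tau^{-2}$ is $n\mathcal R_p/2$. This derivative is nonincreasing in $\tau^{-2}$, so $n\mathcal R_p\leq2\tau^2\mathcal I$. Lemma~\ref{lem:info}(b) and Theorem~\ref{thm:deep} give the assertions. \done

\section{CONCLUSIONS}

For SE layers observed with noise on a grid, we have measured how far a DGP is from its best Gaussian approximation. At fixed depth, each added layer raises the order of the divergence by a factor $(\log n)^{D/2}$, and the DGP carries a vanishing fraction of the information gain of its effective kernel. From three layers on, the exact covariance matters: replacing it by the recursion changes a polylogarithmic divergence into a nearly linear one. For many identical layers, one convex function $\Lambda$ determines both the critical sample size and the growth exponent beyond it.

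We have not determined the leading constant for $L=2$, the constants in Theorem~\ref{thm:rec}, or the behavior at $\beta=\beta_c$. Our lower bounds on divergences pass to the noiseless laws of $\bf f$ by data processing, but we do not claim that they are sharp there. Heterogeneous compositions also remain to be treated.

\end{document}
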